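# Local solvers and minimal coarse spaces in SPD domain decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-level abstract Schwarz preconditioner is determined by its subdomains, its symmetric positive semi-definite local solvers and its coarse space. The GenEO theory supplies a coarse space once the local solvers are fixed. This article asks how small the coarse space can be, for given subdomains and a given condition number $\kappa$, when the local solvers may be chosen too. For every symmetric positive definite matrix, a projected or hybrid correction reaches any $\kappa$ above the GenEO bound with half the GenEO dimension, rounded up. For two subdomains the minimal dimension is found exactly. It is $\nu$ for the additive correction and $\lceil\nu/2\rceil$ for the projected and hybrid corrections, where $\nu$ counts the small non-zero principal angles between the two local spaces. The same law holds asymptotically under mesh refinement for Cartesian partitions of uniformly elliptic Dirichlet problems, including linear elasticity. This statement assumes a fixed number of layers of overlap, allows an arbitrarily small change in $\kappa$, and requires $\kappa\ge2$ in the additive case. For the grid Laplacian the constant is computed. Without overlap, the GenEO space with multiplicity scaling is then asymptotically at least four times larger than necessary.

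## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite (spd), and let
$$Ax=b$$
be solved by conjugate gradients with a two-level preconditioner from the abstract Schwarz framework [20]. Once the subdomains are fixed, two things remain to be chosen: a local solver in each subdomain and a coarse space. The coarse problem couples all subdomains, so its dimension should be small. The subject of this article is the smallest dimension that is compatible with a prescribed condition number, the minimum being taken over both choices.

Spectral coarse spaces give upper bounds for this quantity. They have been developed one local solver at a time: for BDDC and FETI-DP [16], Additive Schwarz [12, 18], BDD and FETI [19], and Robin solvers [15]. The articles [1, 17] treat general local solvers. In [17], Spillane defines GenEO coarse spaces for arbitrary positive semi-definite local solvers and proves spectral bounds for the projected and hybrid corrections, and for the additive one when the solvers are non-singular. Both [1] and [17] observe that a single coarse space repairs the low end of the Additive Schwarz spectrum and the high end of the Neumann–Neumann spectrum. That observation is the starting point here. A local solver can act like Additive Schwarz on half of the troublesome modes and like Neumann–Neumann on the other half. One coarse vector can then take care of one mode of each kind.

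The closest optimality results keep one of the two choices fixed. A first group optimizes the coarse space for a given one-level method [13, 23]. In this group, Ciaramella and Vanzan [6] noticed that one coarse vector can remove two eigenvalues of opposite signs from a given smoothing iteration. The related fact about compressions of symmetric matrices goes back to Fan and Pall [11]. A second group optimizes the local solvers for disjoint blocks and no coarse space. Block Jacobi is optimal for two blocks [9] and within a factor equal to the number of blocks in general [7, 8]. Principal angles describe Additive Schwarz for two subspaces [4], as well as low-rank approximations of two-by-two block matrices [22]. Finally, Brenner [5] proved a lower bound for small overlap, with exact local solvers and a standard coarse space. The joint minimization over local solvers and coarse spaces does not seem to have been solved before, even for two subdomains.

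**Contributions of the article and outline.** There are three contributions.

- The first holds for all matrices and subdomains. The dimension of every GenEO coarse space can be halved, with an arbitrarily small loss in its bound. A lower bound shows how far such reductions can go, and an example attains it (Theorem 6).
- The second is the exact minimal dimension for two subdomains (Theorem 7).
- The third is the asymptotically exact minimal dimension for uniformly elliptic Dirichlet problems on Cartesian partitions with any number of subdomains (Theorem 9). In the projected method that attains it, almost all coarse vectors are supported in two neighboring subdomains.

The results are stated in Section 2 and proved in Section 3. Section 4 computes the constants for the Laplacian and compares them with GenEO. Table 1 gives a summary.

**Notation**

- The abbreviation spsd stands for symmetric positive semi-definite.
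- The space $\mathbb R^n$ carries the inner product $\langle x,y\rangle=x^\top Ay$. Norms, orthogonality and adjoints (written $^*$) refer to it. The operator $x\mapsto\langle y,x\rangle y$ is written $yy^*$.
- For a self-adjoint $Z$, $n_+(Z)$ is the number of its positive eigenvalues. It is monotone and lower semicontinuous, and $n_+(Z+Z')\le n_+(Z)+n_+(Z')$.
- As in [17], $\mathcal Y_L(\tau,M,M')$ is the span of the solutions of $My=\lambda M'y$ with $\lambda<\tau$.
- For $\kappa\ge1$, $\gamma(\kappa)=(\kappa-1)/(\kappa+1)$.

**Table 1.** Minimal coarse dimension for condition number $\kappa$. The symbols are defined in Section 2 and in (8).

| Setting | Additive | Projected or hybrid | Ref. |
|---|---|---|---|
| Any $A$, any subdomains | $\ge\nu_{AS}(\kappa)$ | $\ge\nu_{AS}(\kappa)/N^c$ | Th. 6 |
| $V_0$ of GenEO type with bound $\kappa_G<\kappa$ | | $\le\lceil\frac12\dim V_0\rceil$ | Th. 6 |
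| Any $A$, two subdomains | $\nu_F(\kappa)$ | $\lceil\frac12\nu_F(\kappa)\rceil$ | Th. 7 |
| Laplacian, Cartesian partition, $\kappa\ge2$ | $\sim\omega(\kappa)\Gamma$ | $\sim\frac12\omega(\kappa)\Gamma$ | Th. 16 |

## 2 Assumptions, minimal coarse spaces and main results

### 2.1 Abstract Schwarz setting and preconditioners

**Assumption 1 (Subdomains).** For $s=1,\dots,N$, the matrix $R_s\in\mathbb R^{n_s\times n}$ satisfies $R_sR_s^\top=I$. The local spaces $V_s=\operatorname{range}(R_s^\top)$ sum to $\mathbb R^n$. The subdomains are colored with $N^c\ge2$ colors so that $R_sAR_t^\top=0$ whenever $s\ne t$ have the same color.

This assumption holds throughout. We write $A_s=R_sAR_s^\top$.

**Definition 2 (Preconditioners).** *Local solvers* are spsd matrices $\tilde A_s\in\mathbb R^{n_s\times n_s}$ for which
$$H=\sum_{s=1}^N R_s^\top\tilde A_s^\dagger R_s$$
is non-singular, where $\dagger$ denotes the pseudo-inverse. The choice $\tilde A_s=A_s$ gives the Additive Schwarz preconditioner $H_{AS}$. A *coarse space* is any subspace $V_0\subset\mathbb R^n$. If the rows of $R_0$ form a basis of $V_0$, set
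$$H_0=R_0^\top(R_0AR_0^\top)^{-1}R_0,\qquad P_0=I-H_0A,$$
$$H_{hyb}=P_0HP_0^\top+H_0,\qquad H_{ad}=H+H_0 .$$
The projected, hybrid and additive operators are $HAP_0$, $H_{hyb}A$ and $H_{ad}A$.

These are the operators of [17]. Such an operator has *condition number at most $\kappa$* if its non-zero eigenvalues lie in $[\alpha,\kappa\alpha]$ for some $\alpha>0$.

### 2.2 Notation

**Definition 3 (Minimal dimensions).** For $\kappa\ge1$, $m_{pr}(\kappa)$ is the least value of $\dim V_0$ over all local solvers and coarse spaces for which $HAP_0$ has condition number at most $\kappa$. The number $m_{ad}(\kappa)$ is defined in the same way with $H_{ad}A$.

The hybrid operator has the spectrum of the projected one with $0$ replaced by $1$. The local solvers can be rescaled, so its minimal dimension is also $m_{pr}(\kappa)$.

**Definition 4 (GenEO type).** A coarse space $V_0$ is *of GenEO type with bound $\kappa_G$*, where $\kappa_G\ge1$, if there are local solvers and a number $\upsilon>0$ such that

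1. $V_0$ has a basis in which each vector belongs to one of the $V_s$;
2. $R_s^\top\mathcal Y_L(\upsilon,\tilde A_s,A_s)\subset V_0$ for every $s$;
3. the non-zero eigenvalues of $HAP_0$ are at least $N^c/(\upsilon\kappa_G)$.

In [17, Section 2.3], condition 2 gives the upper bound $N^c/\upsilon$, and a second local eigenproblem with threshold $\tau$ gives the lower bound $1/(\hat N_c\tau)$, where $\hat N_c$ is a splitting constant. The GenEO spaces of that article therefore satisfy Definition 4, with $\kappa_G$ equal to the condition number bound proved there for $HAP_0$. This includes its Additive Schwarz ($\upsilon=1$), Neumann–Neumann and Inexact Schwarz spaces.

**Definition 5 (Critical angles).** Let $\Pi_s$ be the orthogonal projection onto $V_s$. For a pair of subdomains $F=\{s,t\}$, let $\rho_1,\rho_2,\ldots\in(0,1]$ be the non-zero singular values of $\Pi_t\Pi_s$. They are cosines of principal angles between $V_s$ and $V_t$, and $k_F=\dim(V_s\cap V_t)$ of them equal $1$. An index $i$ is *critical for $\kappa$* if
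$$\gamma(\kappa)<\rho_i<1 .$$
The number of critical indices is $\nu_F(\kappa)$.

### 2.3 Main results

**Theorem 6 (Arbitrary subdomains).**

1. (GenEO can be halved) If $V_0$ is of GenEO type with bound $\kappa_G$, then
$$m_{pr}(\kappa)\le\left\lceil\tfrac12\dim V_0\right\rceil\quad\text{for every }\kappa>\kappa_G. \tag{1}$$
2. (Lower bounds) For $\kappa\ge1$, let $\nu_{AS}(\kappa)$ be the number of eigenvalues of $H_{AS}A$ that are smaller than $N^c/(1+(N^c-1)\kappa)$. Then
$$m_{ad}(\kappa)\ge\nu_{AS}(\kappa)\quad\text{and}\quad m_{pr}(\kappa)\ge\nu_{AS}(\kappa)/N^c. \tag{2}$$
3. (Sharpness) For all integers $c\ge2$, $m\ge1$ and every $\kappa>1$, there is a problem with $N=N^c=c$ for which $m_{pr}(\kappa)=m$ and $m_{ad}(\kappa)=\nu_{AS}(\kappa)=cm$.

**Theorem 7 (Two subdomains).** Let $N=2$ and $F=\{1,2\}$. For every $\kappa\ge1$,
$$m_{ad}(\kappa)=\nu_F(\kappa)\quad\text{and}\quad m_{pr}(\kappa)=\left\lceil\tfrac12\nu_F(\kappa)\right\rceil . \tag{3}$$

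The last result concerns a sequence of problems. It is indexed by the number $\ell\to\infty$ of mesh steps along the side of a subdomain.

**Assumption 8 (Cartesian setting).** The integers $d\ge2$, $r\ge1$, $\delta\ge0$ and the constants $0<c_0\le c_1$ do not depend on $\ell$. Distances are measured in the maximum norm.

- The domain is a box made of $N\ge2$ closed cubes of side $\ell$ with vertices in $\ell\mathbb Z^d$. The number $N$ may depend on $\ell$ in any way.
- The nodes are the points of $\mathbb Z^d$ in the interior of the box. Each carries $r$ unknowns.
- $R_s$ is the restriction to the set $\mathcal N_s$ of nodes within distance $\delta$ of cube number $s$.
- $A$ couples only nodes at distance at most $1$, and $c_0\,\Delta\otimes I_r\le A\le c_1\,\Delta\otimes I_r$. Here $\Delta$ is the spd $(2d+1)$-point Laplacian with Dirichlet conditions.

After scaling, this covers $\mathbb P_1$ and $\mathbb Q_1$ discretizations on the uniform grid of diffusion problems whose coefficients are bounded above and below. By Korn's inequality it also covers clamped linear elasticity with such coefficients. No regularity of the coefficients is needed. For $\delta=0$ the subdomains share only their interfaces, as in [17].

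Let $\mathcal F$ be the set of pairs of cubes that share a $(d-1)$-dimensional face. These pairs are called *faces*, and $N/2\le|\mathcal F|\le dN$. Set
$$\Gamma=|\mathcal F|\,\ell^{d-1},\qquad \nu(\kappa)=\sum_{F\in\mathcal F}\nu_F(\kappa).$$
Thus $\Gamma$ is asymptotically the number of nodes on the interfaces between cubes.

**Theorem 9 (Cartesian partitions).** Let Assumption 8 hold and fix $1<\kappa_-<\kappa<\kappa_+$. As $\ell\to\infty$,
$$\tfrac12\nu(\kappa_+)-o(\Gamma)\le m_{pr}(\kappa)\le\tfrac12\nu(\kappa_-)+o(\Gamma). \tag{4}$$
The upper bound is achieved by a coarse space in which all but $o(\Gamma)$ basis vectors are supported in two neighboring subdomains. If $\kappa\ge2$, then also
$$\nu(\kappa_+)-o(\Gamma)\le m_{ad}(\kappa)\le\nu(\kappa_-)+o(\Gamma). \tag{5}$$
The error terms are of lower order, since $\liminf\nu(\kappa')/\Gamma>0$ for every $\kappa'>1$.

### 2.4 Introduction to the proofs

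We use the product space form of Schwarz methods [14]. Let $\mathbb V=V_1\times\dots\times V_N$, and let $\Sigma:\mathbb V\to\mathbb R^n$ sum the components. Then
$$G:=\Sigma^*\Sigma=I+\sum_FK_F,\qquad k:=\dim\operatorname{Ker}G=\sum_sn_s-n .$$
The first sum is over all pairs $F=\{s,t\}$. The operator $K_F$ has the blocks $\Pi_s|_{V_t}$ and $\Pi_t|_{V_s}$ in positions $(s,t)$ and $(t,s)$, and is zero elsewhere.

The one-level operator is $T:=HA=\Sigma X\Sigma^*$, where $X$ is block diagonal and positive semi-definite, with blocks $R_s^\top\tilde A_s^\dagger R_sA|_{V_s}$. In particular $T_{AS}:=H_{AS}A=\sum_s\Pi_s$. Grouping by colors writes $T_{AS}$ as a sum of $N^c$ orthogonal projections, so $T_{AS}\le N^cI$.

Conversely, every block diagonal positive definite operator $B$ on $\mathbb V$ defines spd local solvers with $X=B^{-1}$, through $y^\top\tilde A_sy=\langle R_s^\top y,B_sR_s^\top y\rangle$.

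Let $Q=I-P_0$ be the orthogonal projection onto $V_0$. Then $H_{ad}A=T+Q$. The non-zero eigenvalues of $HAP_0$ are the eigenvalues of the *compression* $P_0T|_{V_0^\perp}$. If $X=B^{-1}$, then $P_0\Sigma B^{-1}\Sigma^*P_0$ and $B^{-1}\Sigma^*P_0\Sigma$ have the same non-zero eigenvalues. Hence
$$\text{the spectrum of the pencil }(\Sigma^*P_0\Sigma,\,B)\text{ is that of the compression, plus }k+\dim V_0\text{ zeros.} \tag{6}$$

The first part of the next lemma is a special case of the imbedding theorem in [11].

**Lemma 10 (Outliers).** Let $0<\alpha\le\beta$. Suppose that $T$ has $p$ eigenvalues above $\beta$ and $q$ eigenvalues below $\alpha$.

1. The least dimension of a $V_0$ for which the compression has its spectrum in $[\alpha,\beta]$ is $\max(p,q)$.
2. If $T+Q$ has its spectrum in $[\alpha,\beta]$, then $p=0$ and $q\le\dim V_0$.

*Proof.* The min–max principle gives the second statement and the lower bound in the first. Now let $e$ and $f$ be unit eigenvectors with eigenvalues $\lambda<\alpha$ and $\lambda'>\beta$, and put
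$$w=\sqrt{\beta-\lambda}\;e+\sqrt{\lambda'-\beta}\;f \tag{7}$$
into $V_0$. What remains of $\operatorname{span}(e,f)$ is the direction $\sqrt{\lambda'-\beta}\,e-\sqrt{\beta-\lambda}\,f$, whose Rayleigh quotient is $\beta$. Do this for $\min(p,q)$ disjoint pairs from an orthonormal eigenbasis, and put the other $|p-q|$ outlying eigenvectors into $V_0$. The compression is then diagonal with entries in $[\alpha,\beta]$. ∎

## 3 Proofs of the main results

### 3.1 Proof of Theorem 6

The lower bounds rest on the next lemma. Its proof adapts the averaging over diagonal unitary matrices by which Elphick and Wocjan [10] bound the chromatic number of a graph.

**Lemma 11.** Let $c\ge2$, and give each subdomain any label $g(s)\in\{0,\dots,c-1\}$. Let $G_0$ be obtained from $G$ by setting to zero the blocks $(s,t)$ with $g(s)\ne g(t)$. Suppose that, for some local solvers and some $\alpha>0$, $T$ has at most $p$ eigenvalues above $\kappa\alpha$ and at most $q$ below $\alpha$. Then
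$$n_+\big(cG_0-(1+(c-1)\kappa)G\big)\le k+q+(c-1)p .$$

*Proof.* First let $X=B^{-1}$ be invertible. By (6) with $V_0=\{0\}$,
$$n_+(G-\kappa\alpha B)\le p,\qquad n_+(\alpha B-G)\le k+q .$$
On the complexification of $\mathbb V$, let $J$ multiply component $s$ by $\exp(2\pi\mathrm i\,g(s)/c)$. It is unitary, it commutes with $B$, and $\sum_{j=0}^{c-1}J^{-j}GJ^j=cG_0$. Therefore
$$cG_0-(1+(c-1)\kappa)G=\sum_{j=1}^{c-1}J^{-j}(G-\kappa\alpha B)J^j+(c-1)\kappa\,(\alpha B-G).$$
Subadditivity of $n_+$ gives the result.

If $X$ is singular, replace it by $X+\varepsilon I$. Each eigenvalue of $T$ increases by an amount between $0$ and $\varepsilon N^c$. The result then holds with $\kappa+\varepsilon N^c/\alpha$ in place of $\kappa$. Let $\varepsilon\to0$ and use lower semicontinuity. ∎

**Proof of (1).** Let $x\perp V_0$, and write $\Pi_sx=R_s^\top y$, so that $R_sAx=A_sy$. Expand $y=\sum_ia_iy_i$ in $A_s$-orthonormal eigenvectors of $\tilde A_sy_i=\lambda_iA_sy_i$. By condition 2 of Definition 4, only eigenvalues $\lambda_i\ge\upsilon$ occur. Hence $A_sy=\tilde A_s\sum_ia_iy_i/\lambda_i$, and
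$$(R_sAx)^\top\tilde A_s^\dagger(R_sAx)=\sum_ia_i^2/\lambda_i\le\upsilon^{-1}\|\Pi_sx\|^2 .$$
Summing over $s$ and using condition 3 gives
$$\langle x,T_{AS}x\rangle\ge(N^c/\kappa_G)\|x\|^2\quad\text{for all }x\perp V_0 .$$

Let $z_1,\dots,z_M$ be the basis from condition 1, let $j=\lfloor M/2\rfloor$, and set
$$T_\sigma=T_{AS}+\sigma\sum_{i\le j}z_iz_i^*,\qquad\sigma>0 .$$
Each $z_i$ lies in a local space, so $T_\sigma$ is the one-level operator of some spd local solvers. It has at most $j$ eigenvalues above $N^c$.

We claim that, for large $\sigma$, the Rayleigh quotient of $T_\sigma$ is at least $N^c/\kappa$ on $\{z_{j+1},\dots,z_M\}^\perp$. Otherwise there are unit vectors in this space that violate the claim along a sequence $\sigma\to\infty$. A limit point $x$ of these vectors is also orthogonal to $z_1,\dots,z_j$, hence to $V_0$. It satisfies $\langle x,T_{AS}x\rangle\le N^c/\kappa<N^c/\kappa_G$, a contradiction.

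So $T_\sigma$ has at most $M-j$ eigenvalues below $N^c/\kappa$, and Lemma 10 gives (1). ∎

**Proof of (2).** Apply Lemma 11 with the colors as labels, so that $c=N^c$ and $G_0=I$. The spectrum of $G$ is that of $T_{AS}$ plus $k$ zeros. Thus $\nu_{AS}(\kappa)\le q+(N^c-1)p$. By Lemma 10, one may take $p=q=\dim V_0$ for the projected operator, and $p=0$, $q=\dim V_0$ for the additive one. ∎

**Proof of sharpness.** Let $E$ be the $c\times c$ matrix with all entries $1/c$. For small $\varepsilon>0$, the spd matrices
$$A^-=\varepsilon E+\frac{c-\varepsilon}{c-1}(I-E),\qquad A^+=\big(c-(c-1)\varepsilon\big)E+\varepsilon(I-E)$$
have unit diagonal. Let $A$ be the direct sum of $m$ copies of each, and let subdomain $s$ contain coordinate number $s$ of every block. Then $H_{AS}=I$ and $\nu_{AS}(\kappa)=m+(c-1)m=cm$. Every positive diagonal matrix is an admissible $H$, so the blocks can be scaled independently.

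First scale each block so that the coefficient of $I-E$ becomes $1$. There are $m$ eigenvalues below $1$ and $m$ above, so $m_{pr}(\kappa)\le m$ by Lemma 10.

Next scale each block so that its largest eigenvalue is $\kappa$. The $cm$ small eigenvalues are then at most $\kappa\varepsilon$. If their eigenvectors span $V_0$, the spectrum of $T+Q$ lies in $[1,\kappa]$ for small $\varepsilon$. Hence $m_{ad}(\kappa)\le cm$. The reverse inequalities are (2). ∎

### 3.2 Proof of Theorem 7

Let $F=\{s,t\}$. The singular value decomposition provides orthonormal families $u_i\in V_s$ and $v_i\in V_t$ with $\Pi_tu_i=\rho_iv_i$ and $\Pi_sv_i=\rho_iu_i$. Let $E_i$ be the orthogonal projection of $\mathbb V$ onto the plane spanned by $(u_i,0)$ and $(0,v_i)$ in $V_s\times V_t$. It is block diagonal.

The operator $K_F$ has the eigenvectors $(u_i,\pm v_i)$ with eigenvalues $\pm\rho_i$, and it vanishes on their orthogonal complement. In particular $|K_F|=\sum_i\rho_iE_i$ is block diagonal.

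**Lemma 12 (One coarse vector for two angles).** Let $\kappa\ge1$, and choose $m_F$ disjoint pairs $(i,i')$ of indices that are critical for $\kappa$. Set $b_{i'}=\kappa(1-\rho_{i'})$ for the second member of each pair, and $b_i=1+\rho_i$ for every other index. Let
$$B_F=\sum_i(b_i-1)E_i .$$
Consider the two-subdomain problem on $V_s+V_t$ with the local solvers defined by $I+B_F$. It has a coarse space with the following properties.

- An orthonormal basis consists of one vector in $\operatorname{span}(u_i-v_i,\,u_{i'}+v_{i'})$ for each pair.
- The compression has no eigenvalue above $1$, and it has $\nu_F(\kappa)-2m_F$ eigenvalues below $1/\kappa$.

*Proof.* The one-level operator has the eigenvalues $(1\pm\rho_i)/b_i$, with mutually orthogonal eigenvectors $u_i\pm v_i$. The minus sign is absent when $\rho_i=1$. All other eigenvalues equal $1$.

If $b_i=1+\rho_i$, the two values are $1$ and $(1-\rho_i)/(1+\rho_i)$. The latter lies in $(0,1/\kappa)$ exactly when $i$ is critical. For the second member of a pair, the two values are $(1+\rho_{i'})/(\kappa(1-\rho_{i'}))>1$ and $1/\kappa$.

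Each pair therefore has one low and one high outlier with respect to $[1/\kappa,1]$. The vector (7) removes both. The outliers that remain are those of the unpaired critical indices. ∎

**Proof of (3).** Take $N^c=2$. The threshold in Theorem 6 is $1-\gamma(\kappa)$. The eigenvalues of $T_{AS}$ below it are the numbers $1-\rho_i$ with $i$ critical. Hence (2) gives both lower bounds.

For the projected operator, apply Lemma 12 with $m_F=\lfloor\nu_F(\kappa)/2\rfloor$. If one outlier remains, add its eigenvector to the coarse space.

For the additive operator, take the one-level operator of Lemma 12 with no pairs and multiply it by some $\sigma>1$. On each plane $\operatorname{span}(u_i,v_i)$ with $i$ critical, replace it by $a_iu_iu_i^*+a_i'v_iv_i^*$, where
$$a_i+a_i'=2\sigma-1,\qquad a_ia_i'(1-\rho_i^2)=\sigma(\sigma-1).$$
For $\sigma$ close to $1$ these equations have positive solutions, so the new operator again comes from spd local solvers. The two equations prescribe its trace and determinant on the plane, where its eigenvalues are thus $\sigma$ and $\sigma-1$. Put the eigenvector for $\sigma-1$ into $V_0$. Then $\dim V_0=\nu_F(\kappa)$, and $T+Q$ has its spectrum in $[\sigma/\kappa,\sigma]$. ∎

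### 3.3 Decoupling of the faces

From here on, Assumption 8 holds and $\ell$ is large. The constants $C$ depend only on $d,r,\delta,c_0,c_1$. For $\xi\in(0,\pi)^{d-1}$, define $\theta(\xi)>0$ by $\cosh\theta=1+\sum_j(1-\cos\xi_j)$. For $\kappa>1$, set
$$\omega(\kappa)=\pi^{1-d}\operatorname{vol}\left\{\xi\in(0,\pi)^{d-1}:\ \tanh\big((\delta+1)\theta(\xi)\big)<1/\kappa\right\}. \tag{8}$$
The level sets of $\theta$ have measure zero and $\theta(\xi)\sim|\xi|$ at the origin. Hence $\omega$ is continuous and positive.

**Lemma 13 (Angles on one face).**

1. If $A=\Delta$, then $\nu_F(\kappa)/\ell^{d-1}\to\omega(\kappa)$ for every $\kappa>1$, uniformly in $F\in\mathcal F$.
2. In general, $\liminf\nu(\kappa)/\Gamma>0$. Moreover, for $0<\eta<c_0/c_1$, each face has at most $C(\eta\ell)^{d-1}$ indices with $1-\eta<\rho_i<1$.

*Proof.* Let $A=\Delta$ and $F=\{s,t\}$. The set $\mathcal N_s\cup\mathcal N_t$ is a product of intervals. The sine transform in the tangential directions gives one problem for each $\xi$ in a uniform grid of $(0,\pi)^{d-1}$ with steps $\pi/(\ell+O(1))$.

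That problem has the matrix $\operatorname{tridiag}(-1,2\cosh\theta,-1)$ on $\{-a,\dots,b\}$, where $a,b=\ell+O(1)$. Its subdomains are $\{-a,\dots,\delta\}$ and $\{-\delta,\dots,b\}$. The operator $(I-\Pi_t)(I-\Pi_s)$ has rank one, so there is exactly one cosine $\rho$ in $(0,1)$, and $\rho^2$ is the non-zero eigenvalue. Solving the two homogeneous recurrences gives
$$\rho^2=\frac{\sinh((a-\delta)\theta)}{\sinh((a+\delta+2)\theta)}\cdot\frac{\sinh((b-\delta)\theta)}{\sinh((b+\delta+2)\theta)} .$$
Thus $\rho\le e^{-2(\delta+1)\theta}$, and $\rho$ tends to this value uniformly away from $\xi=0$. The inequality $e^{-2(\delta+1)\theta}>\gamma(\kappa)$ is equivalent to the one in (8). Counting grid points proves part 1.

Since $1-\rho\ge1-e^{-2\theta}\ge|\xi|/C$, at most $C(\eta\ell)^{d-1}$ of these cosines exceed $1-\eta$, for any $\eta\in(0,1)$.

For general $A$, the numbers $1-\rho_i$ with $\rho_i<1$ are the eigenvalues below $1$ of $\Pi_s+\Pi_t$ on $V_s+V_t$. The eigenvalues of this operator are the min–max values of
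$$\|x\|^2\big/\min\left\{\|y\|^2+\|y'\|^2:\ x=y+y',\ y\in V_s,\ y'\in V_t\right\}.$$
They change by a factor of at most $c_1/c_0$ when $A$ is replaced by $\Delta\otimes I_r$. Both claims of part 2 therefore follow from the case of the Laplacian. ∎

The next lemma says that two faces of one subdomain interact only weakly. It combines the Caccioppoli and Poincaré inequalities in the manner of [3].

**Lemma 14.** Let $\{s,t\}$ and $\{t,s'\}$ be distinct faces. On a subspace of $\mathbb R^n$ of codimension at most $C\ell^{d-4/3}$,
$$\|\Pi_s\Pi_t\Pi_{s'}x\|\le C\ell^{-1/6}\|x\| .$$

*Proof.* Let $L=\lceil\ell^{2/3}\rceil$ and $L'=\lceil\ell^{1/2}\rceil$. Let $\phi$ be the function of the distance to $\mathcal N_s$ that equals $1$ up to distance $1$, decreases linearly to $0$ at distance $L+1$, and vanishes beyond. Let $S$ be the set of nodes of $\mathcal N_t$ within distance $L+1$ of $\mathcal N_s$. This is a slab of thickness $L+O(1)$. Cover it by at most $CL\ell^{d-1}/L'^{\,d}$ disjoint lattice cubes of side $L'$.

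Put $y=\Pi_t\Pi_{s'}x$, extended by zero to $\mathbb Z^d$. We impose two sets of linear conditions on $x$:

- (a) $y$ vanishes at the nodes of $S$ within distance $1$ of $\mathcal N_{s'}$;
- (b) $y$ has mean zero on each of the small cubes.

The two faces are either opposite or perpendicular, so (a) consists of at most $CL\ell^{d-2}$ conditions. Since $d\ge2$, the total number of conditions is at most $C\ell^{d-4/3}$.

By (a), the vector $\phi^2y\in V_t$ is orthogonal to $V_{s'}$. Hence $\langle y,\phi^2y\rangle=\langle\Pi_{s'}x,\phi^2y\rangle=0$. Write $A_{zz'}$ for the $r\times r$ block of $A$ that couples the nodes $z$ and $z'$. By symmetry,
$$\|\phi y\|^2=\|\phi y\|^2-\langle y,\phi^2y\rangle=-\frac12\sum_{z,z'}\big(\phi(z)-\phi(z')\big)^2\,y(z)^\top A_{zz'}\,y(z').$$
The blocks are bounded by $4dc_1$, so the right-hand side is at most $CL^{-2}\sum_{z\in S}|y(z)|^2$. By (b) and the discrete Poincaré inequality on the small cubes, $\sum_{z\in S}|y(z)|^2\le CL'^{\,2}\|y\|^2$.

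Finally, $(1-\phi)y$ is orthogonal to $V_s$. Therefore $\|\Pi_sy\|\le\|\phi y\|\le C(L'/L)\|x\|$. ∎

We now compute modulo operators of small norm plus small rank, as in the theory of eigenvalue distributions [21]. A sequence of operators indexed by $\ell$ is *negligible* if it is bounded and, for every $\varepsilon>0$, only $o(\Gamma)$ of its singular values exceed $\varepsilon$. We write $Z\equiv Z'$ if $Z-Z'$ is negligible. Negligible sequences are stable under sums, adjoints, products with bounded sequences, and norm limits that are uniform in $\ell$. For self-adjoint $Z\equiv Z'$ and fixed $a<a'$, subadditivity gives
$$n_+(Z-a'I)\le n_+(Z'-aI)+o(\Gamma). \tag{9}$$

If a pair $F$ is not a face, then $K_F$ has rank $O(\ell^{d-2})$, and it vanishes unless the two cubes touch. Each cube touches fewer than $3^d$ others. Likewise, all but $O(N\ell^{d-2})$ nodes lie either in one subdomain or in exactly two subdomains that form a face. Consequently
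$$G\equiv I+\sum_{F\in\mathcal F}K_F,\qquad k=\sum_{F\in\mathcal F}k_F+o(\Gamma). \tag{10}$$

Sort the faces into $2d$ classes according to their normal direction and the parity of their position in that direction. A subdomain belongs to at most one face of each class. A subscript $(j)$ denotes the sum over class $j$, which is thus a direct sum.

For $j\ne j'$, the operator $K_{(j)}K_{(j')}$ has at most one non-zero block in each row and column, and these blocks are the products in Lemma 14. Hence
$$K_{(j)}K_{(j')}\equiv0\qquad(j\ne j'). \tag{11}$$

A *face family* is a family $(Z_F)_{F\in\mathcal F}$ of self-adjoint operators on $\mathbb V$ of the form $Z_F=K_FY_F$, with $\|Y_F\|$ bounded uniformly in $F$ and $\ell$.

**Lemma 15 (Eigenvalues are counted face by face).** Let $(Z_F)$ be a face family, let $Z\equiv\sum_{F\in\mathcal F}Z_F$ be self-adjoint, and fix $0<a<a'$. Then
$$n_+(Z-a'I)\le\sum_{F\in\mathcal F}n_+(Z_F-aI)+o(\Gamma),$$
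$$\sum_{F\in\mathcal F}n_+(Z_F-a'I)\le n_+(Z-aI)+o(\Gamma).$$

*Proof.* Each $Z_F$ acts only on the two components of $F$, so $Y_F$ can be chosen to do the same. Then $Y_{(j)}$ is bounded. By (11),
$$Z_{(j)}Z_{(j')}=Y_{(j)}^*K_{(j)}K_{(j')}Y_{(j')}\equiv0\qquad(j\ne j').$$
For every polynomial $f$ with $f(0)=0$, it follows that
$$f(Z)\equiv\sum_jf(Z_{(j)}),\qquad f(Z_{(j)})f(Z_{(j')})\equiv0\quad(j\ne j').$$
By uniform approximation, both relations hold for every continuous $f$ with $f(0)=0$.

Denote positive parts by a subscript $+$, and let $U$ be the block row formed by the $2d$ operators $(Z_{(j)})_+^{1/2}$. Then
$$UU^*\equiv Z_+,\qquad U^*U\equiv\operatorname{diag}_j\,(Z_{(j)})_+ .$$
The operators $UU^*$ and $U^*U$ have the same non-zero eigenvalues. The positive eigenvalues of the $Z_{(j)}$ are those of the $Z_F$. Two applications of (9), with an intermediate threshold between $a$ and $a'$, give each inequality. ∎

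### 3.4 Proof of Theorem 9

The last claim of the theorem is in Lemma 13. Unless stated otherwise, sums over $F$ now run over $\mathcal F$.

**Lower bounds.** Apply Lemma 11 with $c=2$ and checkerboard labels. Cubes with the same label share no face, so $G_0\equiv I$. By (10),
$$\frac{2G_0-(1+\kappa)G}{1+\kappa}\equiv-\sum_FK_F-\gamma(\kappa)I .$$
Moreover $n_+(-K_F-\gamma(\kappa_+)I)=k_F+\nu_F(\kappa_+)$. The second inequality of Lemma 15 therefore gives
$$\sum_Fk_F+\nu(\kappa_+)\le k+p+q+o(\Gamma).$$
By (10), $p+q\ge\nu(\kappa_+)-o(\Gamma)$. By Lemma 10, $p+q$ is at most $2\dim V_0$ for the projected operator and at most $\dim V_0$ for the additive one.

**Upper bound in (5).** Choose
$$B=I+\sum_{\text{all pairs }F}|K_F| ,$$
a block analogue of the $\ell_1$ smoothers of [2]. Then $B\ge I$ and $B\ge G$, so $T\le I$. As in (10), $B\equiv I+\sum_F|K_F|$. On each face,
$$n_+\big(\kappa_-^{-1}|K_F|-K_F-(1-\kappa_-^{-1})I\big)=k_F+\nu_F(\kappa_-).$$
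Also $\kappa^{-1}B-G\le\kappa_-^{-1}B-G-(\kappa_-^{-1}-\kappa^{-1})I$. Lemma 15 and (10) yield
$$n_+(\kappa^{-1}B-G)\le k+\nu(\kappa_-)+o(\Gamma).$$
By (6), the one-level operator $\kappa T$ has at most $\nu(\kappa_-)+o(\Gamma)$ eigenvalues below $1$. Let their eigenvectors span $V_0$. Adding $Q$ moves these eigenvalues into $(1,2)$. Since $\kappa\ge2$, the spectrum of $\kappa T+Q$ lies in $[1,\kappa]$.

**Upper bound in (4).** Let $\gamma=\gamma(\kappa_-)>0$, and fix $0<\eta<c_0/c_1$. On each face, form as many disjoint pairs as possible among the indices with $\gamma<\rho_i\le1-\eta$. Let $m_F$ be the number of pairs. By Lemma 13,
$$e_F:=\nu_F(\kappa_-)-2m_F\le1+C(\eta\ell)^{d-1}.$$
Apply Lemma 12 to these pairs, with $\kappa_-$ in place of $\kappa$. The resulting two-subdomain methods are assembled in three steps.

*Step 1: the local solvers.* We have $|b_i-1|\le\rho_i/\gamma$ and $b_i\ge\eta$ for every index. Thus $(B_F)$ is a face family and $-B_F\le(1-\eta)I$. By Lemma 15, the block diagonal operator $I+\sum_FB_F$ has $o(\Gamma)$ eigenvalues below $\eta/2$. Let $B$ be obtained from it by applying the function $\lambda\mapsto\max(\lambda,\eta/2)$. Then $B$ is block diagonal, and
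$$B\ge\tfrac\eta2I,\qquad B\equiv I+\sum_FB_F. \tag{12}$$

*Step 2: the coarse space.* Write the $m_F$ orthonormal coarse vectors of the face $F$ as the columns of $\Sigma W_F$, where the columns of $W_F$ lie in the sum of the planes with $\gamma<\rho_i\le1-\eta$. Orthonormality means that $W_F^*(I+K_F)W_F=I$. On these planes $I+K_F\ge\eta I$ and $|K_F|\ge\gamma I$. Hence $\|W_F\|\le\eta^{-1/2}$, and $W_F$ equals $K_F$ times a uniformly bounded operator.

Let $W_{(j)}$ collect the columns that come from class $j$, and let $W$ collect all columns. By (10) and (11),
$$GW_{(j)}\equiv(I+K_{(j)})W_{(j)},\qquad(\Sigma W)^*(\Sigma W)=W^*GW\equiv I .$$
Set $V_0=\operatorname{range}(\Sigma W)$. The second relation and the singular value decomposition of $\Sigma W$ show that
$$\dim V_0=\sum_Fm_F-o(\Gamma),\qquad Q\equiv\Sigma WW^*\Sigma^* . \tag{13}$$
It follows that
$$G':=\Sigma^*P_0\Sigma\equiv G-GWW^*G\equiv I+\sum_FK_F', \tag{14}$$
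where $K_F'=K_F-(I+K_F)W_FW_F^*(I+K_F)$ is a face family.

*Step 3: the spectrum.* On $V_s\times V_t$, the pencil $(I+K_F',\,I+B_F)$ is the pencil (6) of the method in Lemma 12. That lemma therefore gives
$$n_+(K_F'-B_F)=0,\qquad n_+\big(\kappa_-^{-1}B_F-K_F'-(1-\kappa_-^{-1})I\big)=k_F+m_F+e_F .$$
Choose $\varepsilon>0$ such that $\alpha=\kappa_-^{-1}-\varepsilon$ and $\beta=1+\varepsilon$ satisfy $\beta=\kappa\alpha$. By (12),
$$G'-\beta B\le G'-B-\tfrac{\varepsilon\eta}2I,\qquad \alpha B-G'\le\kappa_-^{-1}B-G'-\tfrac{\varepsilon\eta}2I .$$
Lemma 15, together with (12) and (14), now gives
$$n_+(G'-\beta B)=o(\Gamma),\qquad n_+(\alpha B-G')\le\sum_F(k_F+m_F+e_F)+o(\Gamma).$$
By (6), (10) and (13), the zero eigenvalues account for $\sum_F(k_F+m_F)+o(\Gamma)$ of the last count. The compression of $T$ thus has at most
$$\sum_Fe_F+o(\Gamma)\le C\eta^{d-1}\Gamma+o(\Gamma)$$
eigenvalues outside $[\alpha,\beta]$. Add their eigenvectors to $V_0$.

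The condition number is then at most $\kappa$. The coarse space is spanned by at most $\frac12\nu(\kappa_-)$ vectors that are supported in two neighboring subdomains, and by at most $C\eta^{d-1}\Gamma+o(\Gamma)$ others. This holds for every fixed small $\eta$. Letting $\eta$ tend to zero slowly enough as $\ell\to\infty$ completes the proof. ∎

## 4 Example: the grid Laplacian

Let $A=\Delta$. For $d=2$ this is the $\mathbb P_1$ stiffness matrix on the standard uniform triangulation.

For $\delta=0$, let $A_{|\Omega_s}$ be the local Neumann matrix, in which each grid edge is shared equally among the cubes that contain it. Let $D_s$ be the multiplicity scaling, whose entry at a node is the inverse of the number of subdomains that contain the node. In [17, Section 4.5], the GenEO space with threshold $\tau>1$ is
$$V_0^\tau=\sum_sR_s^\top\mathcal Y_L(\tau^{-1},M_s,A_s),\qquad M_s=D_s^{-1}A_{|\Omega_s}D_s^{-1}.$$
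With the projected or hybrid correction, it guarantees the condition number $N^c\tau\ge2\tau$ for both Additive Schwarz and Neumann–Neumann.

**Theorem 16 (Laplacian).** Let Assumption 8 hold with $A=\Delta$, and let $\ell\to\infty$.

1. For fixed $\kappa>1$, $m_{pr}(\kappa)/\Gamma\to\frac12\omega(\kappa)$. For fixed $\kappa\ge2$, $m_{ad}(\kappa)/\Gamma\to\omega(\kappa)$.
2. For $\delta=0$ and fixed $\tau>1$,
$$\dim V_0^\tau\ge(4-o(1))\,m_{pr}(2\tau-1).$$

*Proof.* Part 1 follows from Theorem 9, Lemma 13 and the continuity of $\omega$.

For part 2, put $\lambda=1/\tau$ and $Y_s=\mathcal Y_L(\lambda,M_s,A_s)$, so that $\dim Y_s=n_+(\lambda A_s-M_s)$. Let $L=\lceil\sqrt\ell\rceil$. To each interior face of cube $s$, attach the slab of nodes at depths $0,\dots,L-1$ whose tangential coordinates within the cube lie in $[L+1,\ell-L-1]$. Neither $A_s$ nor $M_s$ couples different slabs.

On one slab, the tangential sine transform turns $A_s$ into $\operatorname{tridiag}(-1,2\cosh\theta,-1)$. It turns $M_s$ into the same matrix with the entries $(0,0)$, $(0,1)$ and $(1,0)$ doubled. In $M_s-\lambda A_s$, the block of the depths $1,\dots,L-1$ is positive definite. Eliminating it leaves the scalar
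$$(2-\lambda)\left[2\cosh\theta-\frac{2-\lambda}{1-\lambda}\cdot\frac{\sinh((L-1)\theta)}{\sinh(L\theta)}\right].$$
This scalar is negative exactly when
$$\frac{\sinh((L-1)\theta)}{\sinh((L+1)\theta)}>1-\lambda=\gamma(2\tau-1).$$
The left-hand side tends to $e^{-2\theta}$. As in Lemma 13, each slab contributes $(\omega(2\tau-1)+o(1))\ell^{d-1}$ negative directions. Each face has two slabs, so
$$\sum_s\dim Y_s\ge\big(2\omega(2\tau-1)-o(1)\big)\Gamma .$$

It remains to bound the linear dependencies between subdomains. Suppose that $\sum_sR_s^\top y_s=0$ with $y_s\in Y_s$. Then each $y_s$ vanishes in the interior of its cube. Impose the $O(N\ell^{d-2})$ further conditions that the $y_s$ vanish at all nodes shared by more than two cubes. Each $y_s$ is then supported in open faces, so $y_s^\top M_sy_s=2\,y_s^\top A_sy_s$. Since $y_s\in Y_s$, this forces $y_s=0$.

Hence $\dim V_0^\tau\ge\sum_s\dim Y_s-o(\Gamma)$, and part 1 concludes the proof. ∎

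**Remark 17 (Constants and overlap).** As $\kappa\to\infty$, formula (8) gives
$$\lim_{\ell\to\infty}\frac{m_{pr}(\kappa)}{\Gamma}\sim\frac1{2\pi(\delta+1)\kappa}\quad(d=2),\qquad \lim_{\ell\to\infty}\frac{m_{pr}(\kappa)}{\Gamma}\sim\frac1{8\pi(\delta+1)^2\kappa^2}\quad(d=3).$$
The experiments in [17] left it unclear whether overlap is beneficial for local solvers other than Additive Schwarz. For the Laplacian with the best local solvers and large $\kappa$, one layer of overlap divides the necessary coarse dimension by $2^{d-1}$.

## 5 Conclusion

The freedom to choose the local solvers allows the dimension of every GenEO coarse space to be halved, with a projected or hybrid correction and an arbitrarily small loss in the bound. For two subdomains, the minimum is one coarse vector per critical angle for the additive correction, and one per two critical angles for the other two corrections. The same count is asymptotically exact, in the sense of Theorem 9, for uniformly elliptic Dirichlet problems on Cartesian partitions. For the Laplacian without overlap, this improves on GenEO with multiplicity scaling by a factor of at least four. No other choice of spsd local solvers and coarse space lowers the leading term further.

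These results measure the dimension of the coarse space and not the cost of building or applying the preconditioner. The optimal local solvers are in general not sparse, and the halved space in Theorem 6 need not have a local basis. The lower bounds concern the preconditioners of Definition 2 on the given local spaces. They do not cover non-symmetric methods, or methods such as BDDC in which a harmonic extension carries each local correction into the neighboring subdomains. The exact asymptotic law for general partitions, or for unbounded coefficient contrast, is not determined here.
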